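\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cart}{Cart}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title[Optimal control with stop bands]{Discrete time optimal control with stop bands for non-smooth systems on an infinite horizon}
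\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kotpalliwar, Paruchuri, Chatterjee and Banavar stated a finite horizon maximum principle for nonsmooth systems with pointwise constraints and finitely many frequency constraints. Its nonsmooth conditions can fail. We replace them by the usual limiting conditions and extend the principle to a two-sided infinite horizon, on which whole bands of frequencies may be forbidden in the controls and the states. We assume uniformly Lipschitz data, a finite rank condition, and the absence of abnormal multipliers at infinity. All three hypotheses are automatic in the finite horizon problem, and neither of the last two can be dropped. For a contracting single input plant without state constraints, with interval bounds on the control and a low-pass or high-pass constraint, we obtain a dichotomy: either the optimal control has no nonzero summable admissible perturbation, or the principle holds in normal form. The frequency multiplier is then given by an entire function of the Cartwright class. It grows subexponentially, and no better growth bound holds in general.
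\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

It has been known since the work of F.\ and M.\ Riesz and of Paley and Wiener that a gap in the spectrum makes a signal rigid: it cannot be altered on a finite time interval, or even on a half-line, without filling the gap. Control design asks for such gaps all the same. Actuators have limited bandwidth, and flexible structures must not be excited near a resonance. These requirements concern intervals of frequencies, and they are imposed together with bounds on the controls and the states.

Frequency constraints were incorporated into the discrete time maximum principle by Paruchuri and Chatterjee \cite{PC}. Kotpalliwar, Paruchuri, Chatterjee and Banavar \cite[Theorem 4.1]{KPCB} added frequency constraints on the states and nonsmooth dynamics. Their horizon is finite, so the frequency constraints amount to finitely many equations. Such problems are well understood. Necessary conditions with limiting or Michel--Penot subgradients are available \cite{Mor,Shv}, as are versions on manifolds \cite{KG}, versions with rate constraints \cite{GDCB}, and approximate maximization conditions \cite{MS}. Infinite horizon principles have been developed for constraints in the time domain \cite{BH,AKV,DH}. We know of no such principle that combines pointwise constraints with a continuum of forbidden frequencies.

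The two usual routes to an infinite horizon are closed here. Truncating the horizon requires perturbations of finite duration, and a stop band excludes them. Multiplier rules in Banach spaces require a closed range or normal compactness property \cite{Mor}, and give multipliers in the dual space. In \S\ref{ex:growth} we exhibit strictly convex problems that have no bounded multiplier, normal or abnormal.

This article makes two contributions.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Theorem \ref{th:main} is a maximum principle on the time axis $\Z$ for uniformly Lipschitz data, closed pointwise constraints, and stop bands on controls and states. It assumes a rank condition whose size is the number of bands on the saturating outputs, and the absence of abnormal multipliers at infinity. It contains a corrected form of \cite[Theorem 4.1]{KPCB}, with no regularity assumption. A correction is necessary, as \S\ref{ex:false} shows; the corrected finite horizon statement is not itself new.
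\item For a contracting single input plant with interval control bounds, no state constraints and one stop band, a single nonzero summable admissible perturbation of the control implies normality (Corollary \ref{cor:dichotomy}). The control may saturate infinitely often and for arbitrarily long periods. Such a perturbation exists when the instants with a uniform margin have interior Beurling--Malliavin density larger than the relative width of the band. This threshold is sharp, and so is the subexponential growth of the multiplier.
\end{itemize}
For convex problems the normal conditions are also sufficient, against competitors that respect a slightly wider stop band (Theorem \ref{th:converse}). As in \cite{KPCB}, the condition on the Hamiltonian is one of stationarity.

The proof borrows three ideas. Ekeland's principle \cite{Eke} is combined with finite dimensional restrictions, in the manner of Ioffe \cite{Iof}. Limits of translates are used as in Beurling's work on sampling \cite{Beu}. Band-limited functions are estimated through the Cauchy transform of an annihilating measure, as in the weighted approximation theory of Pollard, Mergelyan and de Branges \cite[Chapter VI]{Koo}. Our observation is that admissible perturbations supply these measures, and that the one-sided inequalities of optimality supply the bounds which that method needs.

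The problem is formulated in \S\ref{sec:problem} and notation is fixed in \S\ref{sec:prelims}. The main result and its consequences occupy \S\ref{sec:main}, the proof is in \S\ref{sec:proof}, and the examples are in \S\ref{sec:examples}. Appendix \ref{app:A} lists the results that we quote, and Appendix \ref{app:B} contains three lemmas.

\section{Problem Setup}\label{sec:problem}

We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=f_t(z_t),\qquad y_t=g_t(z_t),\qquad z_t=(x_t,u_t),\qquad t\in\Z,
\end{equation}
with state $x_t\in\R^n$, control $u_t\in\R^m$, output $y_t=(y_t^1,\dots,y_t^k)\in\R^k$ and stage cost $c_t(z_t)$. The outputs are the signals whose spectra are constrained; they may be controls, states, or functions of both. For a summable sequence $v$ put
\[
\widehat v(\omega)=\sum_{t\in\Z} v_te^{\ii\omega t},\qquad \omega\in\T=\R/2\pi\Z .
\]

Let $z^*$ be a solution of \eqref{eq:sys}, with output $y^*$, such that $z_t^*\in Z_t$ and $y^*_t\in Y_t$ for all $t$. We call $z^*$ an \emph{optimal process} if, for some $R>0$, it solves
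\begin{equation}\label{eq:P}
\boxed{\begin{aligned}
&\text{minimize}&& J(z)=\sum_{t\in\Z}\bigl(c_t(z_t)-c_t(z_t^*)\bigr)\\
&\text{subject to}&&\begin{cases}
\eqref{eq:sys}\ \text{ and }\ \sum_t|z_t-z_t^*|\le R,\\
z_t\in Z_t\ \text{ and }\ y_t\in Y_t\ \text{ for }t\in\Z,\\
(y^j-y^{*j})^\wedge=0\ \text{ on }\Omega_j\ \text{ for }j=1,\dots,k.
\end{cases}
\end{aligned}}
\end{equation}
The data are as follows.
\begin{enumerate}[label=(\ref{eq:P}-\alph*),leftmargin=*]
\item The maps $f_t,g_t,c_t$ are $L$-Lipschitz on the closed ball $B(z_t^*,R)$, with $L$ independent of $t$.
\item The sets $Z_t\subset\R^{n+m}$ are closed.
\item For some $0\le k_0\le k$, each $Y_t$ is the product of a closed convex subset of $\R^{k_0}$ with $\R^{k-k_0}$. The outputs $j\le k_0$ are called \emph{saturating} and the others \emph{free}.
\item The \emph{stop sets} $\Omega_j\subset\T$ are closed and $\Omega_j=-\Omega_j$. For a saturating output, $\Omega_j$ is a finite union of disjoint closed arcs.
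\end{enumerate}
We list the arcs of all the saturating outputs as $[\omega_b-a_b,\omega_b+a_b]$, $b=1,\dots,p$, with $0\le a_b<\pi$. The output to which arc $b$ belongs is denoted by $j_b$.

\begin{remark}
Suppose that bounded outputs are required to have no spectrum in certain open arcs, and that $z^*$ meets this requirement. A summable perturbation of $z^*$ meets it exactly when the last line of \eqref{eq:P} holds on the closed arcs. Hence minimizers of a convergent total cost, and overtaking optimal trajectories, are optimal processes in our sense. A free output may still be constrained pointwise through $Z_t$. For a convex constraint on saturating outputs one may choose between $Z_t$ and $Y_t$, and the choice decides which of the two assumptions of \S\ref{sec:main} has to account for it.
\end{remark}

\section{Preliminaries}\label{sec:prelims}

The Euclidean norm is $|\cdot|$, and $\ell^1,\ell^\infty$ are the spaces of summable and bounded vector sequences on $\Z$, paired by $\ip{\xi}{v}=\sum_t\ip{\xi_t}{v_t}$. The symbols $\partial$ and $N$ denote the limiting subdifferential and the limiting normal cone \cite{RW}. They are contained in their Clarke counterparts. We write $\sinc\zeta=\zeta^{-1}\sin\zeta$.

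The \emph{spectrum} $\spec\xi$ of a bounded scalar sequence is the support of the distribution $\widehat\xi$. Thus $\omega\notin\spec\xi$ if and only if $\varphi*\xi=0$ for some $\varphi$ with $\widehat\varphi$ smooth and $\widehat\varphi(\omega)\ne0$. Having spectrum in a given closed set is preserved by translations and by bounded pointwise limits. A bounded sequence with spectrum in $\{\omega\}$ is a multiple of $e^{-\ii\omega t}$.

For unbounded sequences we use the following notion of band limitation.

\begin{definition}
The \emph{Cartwright class} $\Cart(a)$ consists of the entire functions $M$ of exponential type at most $a$ such that $\int_\R\log^+|M(x)|\,(1+x^2)^{-1}dx<\infty$.
\end{definition}

A bounded sequence $\xi$ with spectrum in $[-a,a]$ is the restriction to $\Z$ of a member of $\Cart(a')$ whenever $a<a'<\pi$. Indeed, take $\sum_t\xi_t\phi(\zeta-t)$, where the Fourier transform of $\phi$ is smooth, equals $1$ near $[-a,a]$, and is supported in $[-a',a']$.

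\begin{definition}
The \emph{interior Beurling--Malliavin density} $D_*(F)$ of $F\subset\Z$ is the supremum of the $d\ge0$ for which some subset of $F$ has a signed counting function $n(x)$ with $\int_\R|n(x)-d\cdot x|\,(1+x^2)^{-1}dx<\infty$.
\end{definition}

\begin{definition}
A \emph{variation} is a real sequence $v\in\ell^1$ such that $y_t^*+v_t\in Y_t$ for all $t$ and $\widehat{v^j}=0$ on $\Omega_j$ for all $j$. The variations form a closed convex set $\A\ni0$, which does not involve the dynamics. The \emph{Cauchy transforms} of $v$ are
\[
K_b^v(\zeta)=\sum_{t\in\Z}\frac{v_t^{j_b}\,e^{\ii\omega_bt}}{t-\zeta},\qquad \zeta\in\C\setminus\Z,\quad b=1,\dots,p .
\]
\end{definition}

\section{Main result}\label{sec:main}

For a number $\eta^0$ and sequences $\eta_t\in\R^n$, $\xi_t\in\R^k$, define the Hamiltonian and the residual by
\begin{gather*}
H_t(\cdot)=\ip{\eta_t}{f_t(\cdot)}-\eta^0c_t(\cdot)-\ip{\xi_t}{g_t(\cdot)},\\
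r_t(\eta^0,\eta,\xi;z)=\dist\bigl(-(\eta_{t-1},0),\ \partial(-H_t)(z_t)+N_{Z_t}(z_t)\bigr).
\end{gather*}
A nonzero pair $(\eta,\xi)\in\ell^\infty$ is an \emph{abnormal multiplier at infinity} if it has the following two properties.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item There are integers $s_\nu$ with $|s_\nu|\to\infty$, sequences $z^\nu\in\prod_tZ_t$ with $\|z^\nu-z^*\|_1\to0$, and uniformly bounded pairs $(\eta^\nu,\xi^\nu)$ such that $\sup_tr_t(0,\eta^\nu,\xi^\nu;z^\nu)\to0$ and $(\eta^\nu_{t+s_\nu},\xi^\nu_{t+s_\nu})\to(\eta_t,\xi_t)$ for each $t$.
\item For every free output $j$, $\spec\xi^j$ consists of non-isolated points of $\Omega_j$.
\end{itemize}

\begin{assumption}\label{as:rank}
There are $\psi^1,\dots,\psi^p\in\A$ such that $\det\bigl[K_b^{\psi^l}(\zeta)\bigr]_{l,b=1}^p$ is not identically zero. For $p=0$ nothing is required.
\end{assumption}

\begin{assumption}\label{as:inf}
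There is no abnormal multiplier at infinity.
\end{assumption}

\begin{theorem}\label{th:main}
Let $z^*$ be an optimal process of \eqref{eq:P}, with data as in \S\ref{sec:problem}, and let Assumptions \ref{as:rank} and \ref{as:inf} hold. Then there are a number $\eta^0$ and sequences $\eta_t\in\R^n$ and $\xi_t,\mu_t\in\R^k$, $t\in\Z$, with the following properties.
\begin{enumerate}[label=\textup{(P-\roman*)},leftmargin=*]
\item\label{P1} Non-negativity: $\eta^0\in\{0,1\}$.
\item\label{P2} Non-triviality: $(\eta^0,\eta,\xi)\ne0$.
\item\label{P3} Adjoint dynamics and stationarity of the Hamiltonian:
\[
-(\eta_{t-1},0)\in\partial(-H_t)(z_t^*)+N_{Z_t}(z_t^*)\qquad\text{for all }t .
\]
\item\label{P4} Transversality: $\eta$ and $\xi$ are bounded.
\item\label{P5} Complementarity: $\xi_t-\mu_t\in N_{Y_t}(y_t^*)$ for all $t$.
\item\label{P6} Band limitation: for a free output, $\mu^j$ is bounded and $\spec\mu^j\subset\Omega_j$. For a saturating output,
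\begin{equation}\label{eq:mu}
\mu_t^j=\sum_{b:\,j_b=j}e^{\ii\omega_bt}M_b(t)
\end{equation}
with $M_b\in\Cart(a_b)$. In particular $\log^+|\mu_t|=o(|t|)$.
\end{enumerate}
\end{theorem}

The proof is given in \S\ref{sec:proof}. We first discuss the conclusion and the hypotheses.

\begin{remark}
For smooth data with $g_t(x,u)=u$ and $Z_t=\R^{n+m}$, conditions \ref{P3} and \ref{P5} give
\[
\eta_{t-1}=(D_xf_t)^\top\eta_t-\eta^0\nabla_xc_t,\qquad
(D_uf_t)^\top\eta_t-\eta^0\nabla_uc_t-\mu_t\in N_{Y_t}(u_t^*).
\]
In \cite{PC,KPCB} the place of $\mu_t$ is taken by a finite combination of the forbidden harmonics.
\end{remark}

\begin{corollary}\label{cor:finite}
Consider the problem of \cite{KPCB} on the horizon $0,\dots,T$, with closed state sets $S_t$, closed control sets $U_t$, and finitely many frequency constraints $\Upsilon+\sum_{t=0}^Tg_t(z_t)=0$. Assume only that all maps are locally Lipschitz. Put $f_T=0$, $U_T=\R^m$ and $Z_t=S_t\times U_t$. Then every solution satisfies \ref{P1}--\ref{P3} for $0\le t\le T$, with $\xi_t$ independent of $t$ and $\eta_{-1}=\eta_T=0$.
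\end{corollary}

\begin{proof}
Add dummy controls so that $m\ge n$, and let $f_{-1}(x,u)$ consist of the first $n$ coordinates of $u$. Let all other maps outside the horizon vanish, with $Z_t=\R^{n+m}$ there. Take $k_0=0$ and $\Omega_j=\{0\}$. Assumption \ref{as:rank} is void. An abnormal multiplier at infinity would have $\xi=0$, its spectrum being empty, and $\eta=0$, since $f_t$ and $g_t$ vanish for large $|t|$. So Theorem \ref{th:main} applies. By \ref{P5} and \ref{P6}, $\xi$ is constant, and \ref{P3} outside the horizon gives $\eta_t=0$ for $t\le-1$ and $t\ge T$.
\end{proof}

This corollary also follows from the finite dimensional multiplier rule; compare \cite{Mor,Shv}. If $-H_t$ is Clarke regular at $z_t^*$, it gives normals $\eta_t^x$ to $S_t$ and $\eta_t^u$ to $U_t$ such that
\[
H_t'\bigl(z_t^*;(d,e)\bigr)\le\ip{\eta_{t-1}+\eta_t^x}{d}+\ip{\eta_t^u}{e}\qquad\text{for all }(d,e).
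\]
The directional inequalities of \cite[Theorem 4.1]{KPCB} follow on taking $e=0$ or $d=0$. Regularity of $f_t$, which is what \cite{KPCB} assumes, is not enough; see \S\ref{ex:false}.

\begin{remark}\label{rem:rank}
Assumption \ref{as:rank} holds in each of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Each saturating output has exactly one arc, and $\{(v^1_{t_0},\dots,v^{k_0}_{t_0}):v\in\A\}$ spans $\R^{k_0}$ at a single instant $t_0$. For variations whose values at $t_0$ form a basis, the determinant has a pole of order $p$ at $t_0$.
\item The arcs are arbitrary, and for some $r>0$ we have $B(y_t^*,r)\subset Y_t$ outside a set $E$ with $\sum_{t\in E}(1+|t|)^{-1}<\infty$. This is Lemma \ref{lem:rank}.
\end{enumerate}
\end{remark}

We say that the plant is \emph{contracting} at a set of instants if there is $\theta<1$ such that, at those instants, $f_t$ is $\theta$-Lipschitz in $x$ on $B(z_t^*,R)$.

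\begin{proposition}\label{prop:inf}
Assumption \ref{as:inf} holds if one of the following conditions is satisfied for all large $|t|$. In \textup{(a)--(c)} it is also required that $B(z^*_t,R)\subset Z_t$ for all large $|t|$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The plant is contracting and $g_t(x,u)=u$.
\item $(f_t,g_t)$ differs from $(Ax+Bu,Cx+Du)$ by a $\delta$-Lipschitz map, the matrix $\bigl(\begin{smallmatrix}e^{\ii\omega}I-A&-B\\C&D\end{smallmatrix}\bigr)$ has full row rank for all $\omega$, and $\delta$ is smaller than a positive constant determined by $A,B,C,D$.
\item The plant is contracting, $f_t(x,u)=\phi_t(x)+u$, $g_t(x,u)=(x,u)$, $k_0=0$, and the stop sets of the states are disjoint from those of the controls.
\item The plant is contracting, $g_t(x,u)=u$, $k_0=0$, $Z_t=\R^n\times U_t$ with $U_t$ closed, and each $\Omega_j$ lies in an arc of length $2a$. Moreover, for some $r>0$ and some integer $q$, any $q$ consecutive instants include more than $aq/\pi$ at which $B(u_t^*,r)\subset U_t$.
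\end{enumerate}
\end{proposition}

\begin{proof}
Let $(\eta,\xi)$ be an abnormal multiplier at infinity. We show that it vanishes.

(a) Passing to the limit in the residuals gives $|\eta_{t-1}|\le\theta|\eta_t|$ and $|\xi_t|\le L|\eta_t|$ for all $t$. As $\eta$ is bounded, $\eta=0$ and $\xi=0$.

(b) The map $(\eta,\xi)\mapsto(\eta_{t-1}-A^\top\eta_t+C^\top\xi_t,\,-B^\top\eta_t+D^\top\xi_t)_t$ is a convolution whose symbol has a smooth left inverse. It therefore has a left inverse on $\ell^\infty$, of norm $\kappa$ say. The limit of the residuals gives $\|(\eta,\xi)\|_\infty\le\kappa\delta\|(\eta,\xi)\|_\infty$, so $\delta<1/\kappa$ suffices.

(c) Write $\xi=(\xi^x,\xi^u)$. In the limit, $\eta_t=\xi_t^u$ and $|\eta_{t-1}+\xi_t^x|\le\theta|\eta_t|$. Choose a real sequence $w\ne0$ with $\widehat w$ smooth and supported close enough to $0$. For every $s$ the sequences $(w_{t-s}\eta_{t-1})_t$ and $(w_{t-s}\xi_t^x)_t$ then have disjoint spectra, so they are orthogonal in $\ell^2$. Thus the bounded sequence $E_s=\sum_tw_{t-s}^2|\eta_t|^2$ satisfies $E_{s-1}\le\theta^2E_s$. Hence $\eta=0$, and then $\xi=0$.

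(d) As in (a), $\eta=0$. Let $F$ be the set of instants with $B(u_t^*,r)\subset U_t$. Along a subsequence the sets $F-s_\nu$ converge pointwise, and $\xi$ vanishes on the limit set. That set has at least $\lfloor aq/\pi\rfloor+1$ points in every block of length $q$. After a modulation, each $\xi^j$ extends to a member of $\Cart(a')$ with $a'$ as close to $a$ as we wish. Theorem \ref{th:entire}(iii) gives $\xi=0$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $z^*$ be an optimal process. Suppose that the plant is contracting at all instants, $Z_t=\R^{n+m}$, $g_t(x,u)=u$, $k_0=m$, and each $\Omega_j$ is a single arc.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\{v_{t_0}:v\in\A\}$ spans $\R^m$ for some $t_0$, then \ref{P1}--\ref{P6} hold with $\eta^0=1$.
\item If $m=1$, then either $\A=\{0\}$, or \ref{P1}--\ref{P6} hold with $\eta^0=1$.
\item If $m=1$ and $F=\{t:B(u_t^*,r)\subset Y_t\}$ satisfies $D_*(F)>a_1/\pi$ for some $r>0$, then \ref{P1}--\ref{P6} hold with $\eta^0=1$.
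\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), Theorem \ref{th:main} applies by Remark \ref{rem:rank}(a) and Proposition \ref{prop:inf}(a). If $\eta^0=0$, then \ref{P3} gives $|\eta_{t-1}|\le\theta|\eta_t|$ and $|\xi_t|\le L|\eta_t|$, and \ref{P4} contradicts \ref{P2}. Statement (ii) is the case $m=1$ of (i). For (iii), Theorem \ref{th:entire}(v) and a modulation give a nonzero summable sequence supported in $F$ whose transform vanishes on $\Omega_1$. Since $\Omega_1$ is symmetric, small multiples of its real and imaginary parts belong to $\A$.
\end{proof}

The series $\sum_t\ip{\mu_t}{v_t}$ need not converge, so one may wonder whether \ref{P6} admits too many multipliers. The next result shows that little is lost.

\begin{theorem}\label{th:converse}
Let $f_t,g_t$ be affine and $c_t,Z_t$ convex, and suppose that \ref{P3}--\ref{P6} hold at $z^*$ with $\eta^0=1$. Then $J(z)\ge0$ for every $z$ that is feasible in \eqref{eq:P} and for which each $(y^j-y^{*j})^\wedge$ vanishes on a neighbourhood of $\Omega_j$.
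\end{theorem}

\begin{proof}
Put $v=y-y^*$. By convexity and \ref{P3},
\[
\ip{\eta_{t-1}}{x_t-x_t^*}-H_t(z_t)+H_t(z_t^*)\ge0 .
\]
By \ref{P4} we may sum over $t$, which gives $J(z)+\ip{\xi}{v}\ge0$. Choose $\eps\in(0,\pi)$ such that each $\widehat{v^j}$ vanishes within distance $\eps$ of $\Omega_j$, and take $w$ from Lemma \ref{lem:BM}. For every $s\in\Z$ and every $j$, the sequence $(w(t-s)\mu_t^j)_t$ is summable. Its spectrum lies within $\eps$ of $\Omega_j$; for saturating outputs this follows from the Paley--Wiener theorem. By \ref{P5} and Parseval's identity,
\[
\sum_tw(t-s)\ip{\xi_t}{v_t}\le\sum_tw(t-s)\ip{\mu_t}{v_t}=0 .
\]
The left side can be summed over $s$, and we get $\ip{\xi}{v}\le0$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

\textbf{Sketch of the proof.} There are three steps.
\begin{enumerate}[label=Step (\Roman*),leftmargin=*]
\item The problem is lifted to $\ell^1$, where we find approximate multipliers of norm one.
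\item Assumption \ref{as:inf} yields a nonzero limit $(\eta^0,\eta,\xi)$, with $\xi$ normal to $\A$.
\item Assumption \ref{as:rank} allows us to split $\xi$ into a band-limited part and a pointwise normal part.
\end{enumerate}

\subsection{Step (I): Approximate multipliers}

\begin{proposition}\label{prop:approx}
For each $\eps\in(0,R)$ there are $z^\eps\in\prod_tZ_t$ and $v^\eps\in\A$ with $\|z^\eps-z^*\|_1+\|v^\eps\|_1\le\eps$, and a triple $(\eta^0,\eta,\xi)$, such that
\begin{gather}
\eta^0\ge0,\qquad \eta^0+\|(\eta,\xi)\|_\infty=1,\label{eq:norm}\\
r_t(\eta^0,\eta,\xi;z^\eps)\le\eps\quad\text{for all }t,\label{eq:res}\\
\ip{\xi}{v-v^\eps}\le\eps\|v-v^\eps\|_1\quad\text{for all }v\in\A.\label{eq:approxnormal}
\end{gather}
\end{proposition}

\begin{proof}
On the complete metric space $\{z\in\prod_tZ_t:\|z-z^*\|_1\le R\}\times\A$ consider the Lipschitz map
\[
\Xi(z,v)=\Bigl(J(z),\ \bigl(x_{t+1}-f_t(z_t),\ g_t(z_t)-y_t^*-v_t\bigr)_{t}\Bigr)\in\R\times\ell^1,
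\]
and put $\Phi(\alpha,e)=\max\{\alpha+\eps^2,\|e\|_1\}$. Optimality of $z^*$ implies $\Phi\circ\Xi>0$, and $\Phi(\Xi(z^*,0))=\eps^2$. Ekeland's principle \cite{Eke} gives a point $(z^\eps,v^\eps)$, within distance $\eps$ of $(z^*,0)$, that minimizes
\begin{equation}\label{eq:ekeland}
\Phi(\Xi(z,v))+\eps\|z-z^\eps\|_1+\eps\|v-v^\eps\|_1 .
\end{equation}
The constraint $\|z-z^*\|_1\le R$ is inactive there.

Let $\Lambda\subset\R\times\ell^\infty$ be the subdifferential of the convex function $\Phi$ at $\Xi(z^\eps,v^\eps)$. It is weak$^*$ sequentially compact. We have
\[
\Phi(\alpha,e)=\max\bigl\{\eta^0(\alpha+\eps^2)+\ip{\lambda}{e}:\ \eta^0\ge0,\ \eta^0+\|\lambda\|_\infty\le1\bigr\},
\]
and $\Lambda$ is the set of maximizers at $\Xi(z^\eps,v^\eps)$. The maximum is positive there, so every element of $\Lambda$ satisfies \eqref{eq:norm}.

Let $v^{(1)},v^{(2)},\dots$ be dense in $\A$, and fix an integer $q$. Restrict \eqref{eq:ekeland} to those $z$ with $z_t=z_t^\eps$ for $|t|>q$, and to $v$ in the convex hull $P_q$ of $v^\eps,v^{(1)},\dots,v^{(q)}$. This is a finite dimensional problem, in which $\Xi$ takes values in a finite dimensional affine subspace. By the Hahn--Banach theorem, subgradients of the restriction of $\Phi$ to that subspace extend to elements of $\Lambda$. The pairing of $(\eta^0,\eta,\xi)\in\Lambda$ with the restricted $\Xi$ equals, up to a constant,
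\[
\sum_{|t|\le q}\bigl(\ip{\eta_{t-1}}{x_t}-H_t(z_t)\bigr)-\ip{\xi}{v},
\]
which is a sum of functions of separate variables. Theorem \ref{th:calculus} therefore gives an element of $\Lambda$ that satisfies \eqref{eq:res} for $|t|\le q$ and \eqref{eq:approxnormal} for $v\in P_q$.

Take a weak$^*$ limit along a subsequence $q\to\infty$. It lies in $\Lambda$, so it satisfies \eqref{eq:norm}. It satisfies \eqref{eq:res} by the closedness assertions of Theorem \ref{th:calculus}, and \eqref{eq:approxnormal} by density.
\end{proof}

\subsection{Step (II): A nonzero limit}

Apply Proposition \ref{prop:approx} with $\eps_\nu\to0$, and denote the resulting objects by $z^\nu$, $v^\nu$ and $(\eta^{0,\nu},\eta^\nu,\xi^\nu)$. Along a subsequence the multipliers converge weak$^*$ to a bounded triple $(\eta^0,\eta,\xi)$ with $\eta^0\ge0$. By closedness it satisfies \ref{P3}. Since $v^\nu\to0$ in norm, \eqref{eq:approxnormal} gives
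\begin{equation}\label{eq:normal}
\ip{\xi}{v}\le0\qquad\text{for all }v\in\A .
\end{equation}

Let $j$ be a free output, and let $\mathcal P_j$ be the space of real summable scalar sequences whose transform vanishes on $\Omega_j$. The set $\A$ is invariant under adding elements of $\mathcal P_j$ to the $j$th component. By \eqref{eq:approxnormal}, the functional $\xi^{\nu,j}$ has norm at most $\eps_\nu$ on $\mathcal P_j$. By the Hahn--Banach theorem there is $\chi^\nu\in\ell^\infty$ that annihilates $\mathcal P_j$ and satisfies $\|\chi^\nu-\xi^{\nu,j}\|_\infty\le\eps_\nu$.

Suppose that $\widehat\varphi$ is smooth and vanishes on $\Omega_j$. As $\Omega_j$ is symmetric, the real and imaginary parts of $t\mapsto\varphi_{s-t}$ lie in $\mathcal P_j$ for every $s$, so $\varphi*\chi^\nu=0$. Thus $\spec\chi^\nu\subset\Omega_j$, and consequently $\spec\xi^j\subset\Omega_j$.

Now suppose that $(\eta^0,\eta,\xi)=0$. By \eqref{eq:norm}, for large $\nu$ there is $s_\nu$ with $|(\eta^\nu_{s_\nu},\xi^\nu_{s_\nu})|\ge1/2$. Pointwise convergence to zero forces $|s_\nu|\to\infty$. Along a subsequence, the translates by $s_\nu$ converge pointwise to a bounded pair $(\bar\eta,\bar\xi)\ne0$. The sum rule gives
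\[
\sup_tr_t(0,\eta^\nu,\xi^\nu;z^\nu)\le\eps_\nu+L\eta^{0,\nu}\longrightarrow0 .
\]
For a free output $j$, $\bar\xi^j$ is a limit of translates of the $\chi^\nu$, so its spectrum lies in $\Omega_j$.

Let $\omega$ be an isolated point of $\Omega_j$. Choose a smooth $\widehat\varphi$ with $\widehat\varphi(\omega)\neq0$ whose support meets $\Omega_j$ only at $\omega$. Then $\varphi*\chi^\nu$ has spectrum in $\{\omega\}$, and hence has constant modulus. Its value at $t=0$ tends to zero because $\chi^\nu\to0$ weak$^*$. So $\varphi*\chi^\nu\to0$ uniformly, $\varphi*\bar\xi^j=0$, and $\omega\notin\spec\bar\xi^j$.

We have shown that $(\bar\eta,\bar\xi)$ is an abnormal multiplier at infinity, contrary to Assumption \ref{as:inf}. Hence $(\eta^0,\eta,\xi)\ne0$. After dividing by $\eta^0$ if it is positive, we have \ref{P1}--\ref{P4} and \eqref{eq:normal}.

\subsection{Step (III): Splitting the multiplier}

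Let $\mathcal E(a)$ be the set of functions $\int_{[-a,a]}e^{\ii s\zeta}\,d\sigma(s)$, where $\sigma$ is a finite complex measure. The following compactness property takes the place of a closed range condition.

\begin{lemma}\label{lem:compact}
Let $k_0=k$, and let $\psi^1,\dots,\psi^p$ be as in Assumption \ref{as:rank}. Let $\mu^\nu$ be given by \eqref{eq:mu} with functions $M_b^\nu\in\mathcal E(a_b)$, and suppose that
\begin{equation}\label{eq:L1}
\sup_\nu\sum_t|\ip{\mu_t^\nu}{\psi_t^l}|<\infty\qquad\text{for }l=1,\dots,p .
\end{equation}
Then, along a subsequence, each $M_b^\nu$ converges locally uniformly on $\C$ to a member of $\Cart(a_b)$.
\end{lemma}

\begin{proof}
For $|s|\le a_b$ and $\zeta\notin\Z$,
\[
\frac{e^{\ii st}-e^{\ii s\zeta}}{t-\zeta}=\ii\int_0^se^{\ii\tau t}e^{\ii(s-\tau)\zeta}\,d\tau .
\]
Multiply by $v_t^{j_b}e^{\ii\omega_bt}$, where $v\in\A$, and sum over $t$. The right side gives zero, because the transform of $v^{j_b}$ vanishes at $\omega_b+\tau$. Integrating against the measure that represents $M_b^\nu$ and summing over $b$, we obtain
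\begin{equation}\label{eq:cauchy}
\sum_{b=1}^pK_b^v(\zeta)\,M_b^\nu(\zeta)=\sum_t\frac{\ip{\mu_t^\nu}{v_t}}{t-\zeta}.
\end{equation}

Take $v=\psi^1,\dots,\psi^p$, and let $\Delta(\zeta)$ be the determinant in Assumption \ref{as:rank}. On $|\im\zeta|\ge1$ the coefficients of this linear system are bounded. By \eqref{eq:L1} its right sides are bounded there uniformly in $\nu$. Cramer's rule gives a constant $C$ such that
\[
|M_b^\nu(x\pm\ii)|\le C/|\Delta(x\pm\ii)|\qquad\text{for all }x\in\R\text{ and all }b,\nu .
\]
The function $\Delta$ is holomorphic and not identically zero on the connected set $\C\setminus\Z$, and it is bounded on both half-planes $\pm\im\zeta\ge1$. By Theorem \ref{th:entire}(i),
\[
W(x)=\log^+\frac{C}{|\Delta(x+\ii)|}+\log^+\frac{C}{|\Delta(x-\ii)|}
\]
is integrable against $(1+x^2)^{-1}dx$. Let $P(x,h)$, $h>0$, be its Poisson integral.

The function $e^{\ii a_b(\zeta+\ii)}M_b^\nu(\zeta)$ is bounded on $\im\zeta\ge-1$, and $e^{-\ii a_b(\zeta-\ii)}M_b^\nu(\zeta)$ is bounded on $\im\zeta\le1$. Apply the Poisson inequality of Theorem \ref{th:entire}(i) to the first when $h\ge0$ and to the second when $h\le0$. This gives
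\begin{equation}\label{eq:majorant}
\log|M_b^\nu(x+\ii h)|\le a_b(|h|+1)+P(x,|h|+1)\qquad\text{for all }x,h\in\R .
\end{equation}
The right side is continuous and independent of $\nu$. By Montel's theorem a subsequence converges locally uniformly to entire functions $M_b$, which also satisfy \eqref{eq:majorant}. Hence $\log^+|M_b|$ has a harmonic majorant in the upper and in the lower half-plane. Moreover $P(0,h)=o(h)$ as $h\to\infty$, by dominated convergence. Theorem \ref{th:entire}(ii) gives $M_b\in\Cart(a_b)$.
\end{proof}

We now construct $\mu$. For a free output put $\mu^j=\xi^j$, which has the required spectrum by Step (II). The sets $\A$ and $Y_t$ are products of their saturating and free parts, so we may discard the free outputs and assume $k_0=k$. Put
\[
\rho_t=2^{-|t|}+\sum_{l=1}^p|\psi_t^l|,\qquad Q_t=(Y_t-y_t^*)\cap B(0,\rho_t),\qquad Q=\prod_tQ_t .
\]
Since $\sum_t\rho_t<\infty$, the convex set $Q$ is norm compact in $\ell^1$. It contains $0$ and every $\psi^l$.

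Let $\mathcal T$ be the space of real sequences whose $j$th component is, for each $j$, a finite combination of exponentials $e^{\ii\omega t}$ with $\omega\in\Omega_j$. For $v\in Q$, the infimum of $\ip{\xi-\mu}{v}$ over $\mu\in\mathcal T$ equals $\ip{\xi}{v}$ if $v\in\A$, and $-\infty$ otherwise. By \eqref{eq:normal} and the minimax theorem \cite{Fan},
\[
\inf_{\mu\in\mathcal T}\max_{v\in Q}\ip{\xi-\mu}{v}=\max_{v\in Q}\inf_{\mu\in\mathcal T}\ip{\xi-\mu}{v}=0 .
\]
As $Q$ is a product, there are $\mu^\nu\in\mathcal T$ such that the numbers
\[
\delta_t^\nu=\max_{e\in Q_t}\ip{\xi_t-\mu_t^\nu}{e}\ge0
\qquad\text{satisfy}\qquad\sum_t\delta_t^\nu\longrightarrow0 .
\]

Fix $l$. The numbers $\ip{\mu_t^\nu}{\psi_t^l}$ sum to zero, so the sum of their absolute values is twice the sum of their negative parts. Since $\psi_t^l\in Q_t$, they are bounded below by $\ip{\xi_t}{\psi_t^l}-\delta_t^\nu$. Therefore
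\[
\sum_t|\ip{\mu_t^\nu}{\psi_t^l}|\le2\|\xi\|_\infty\|\psi^l\|_1+2\sum_t\delta_t^\nu ,
\]
and \eqref{eq:L1} holds. Grouping the frequencies of $\mu^\nu$ by arcs puts it in the form required by Lemma \ref{lem:compact}. Along a subsequence, $\mu_t^\nu\to\mu_t$ for every $t$, where $\mu$ is real and has the form \eqref{eq:mu} with $M_b\in\Cart(a_b)$. If $p=0$, then simply $\mu^\nu=\mu=0$.

Since $\delta_t^\nu\to0$, we have $\ip{\xi_t-\mu_t}{e}\le0$ for all $e\in Q_t$. As $Y_t$ is convex and $\rho_t>0$, this is \ref{P5}. The growth estimate in \ref{P6} follows from Theorem \ref{th:entire}(iii). This completes the proof of Theorem \ref{th:main}. \qed

\section{Examples}\label{sec:examples}

\subsection{Example 1: The directional conditions can fail}\label{ex:false}

In the problem of \cite{KPCB} take $T=1$, $S_0=S_1=\{0\}$, $U_0=[-1,1]$, dynamics $x_1=\max\{u_0,2u_0\}$, cost $u_0$, and no frequency constraints. The dynamics is convex and hence regular. The only feasible control is $u_0=0$, so it is optimal. Condition (C-v) of \cite[Theorem 4.1]{KPCB}, in the directions $+1$ and $-1$, reads
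\[
2\eta_0-\eta^0\le0,\qquad \eta^0-\eta_0\le0 .
\]
Adding these gives $\eta_0\le0$, and then $0\le\eta^0\le\eta_0\le0$. This contradicts the non-triviality condition (C-ii) of that theorem. The proof in \cite{KPCB} treats a linear combination of regular functions as regular, which is not valid when a coefficient is negative.

\subsection{Example 2: The assumptions and the density threshold}\label{ex:sharp}

In the remaining examples $n=m=k=k_0=1$, $f_t=0$, $g_t=u$, $Z_t=\R^2$ and $z^*=0$. Given $F\subset\Z$ and a bounded sequence $\gamma$, put
\begin{equation}\label{eq:model}
c_t=u^2-\gamma_tu,\qquad Y_t=[-1,1]\ \text{ for }t\in F,\qquad Y_t=\{0\}\ \text{ for }t\notin F .
\end{equation}
Assumption \ref{as:inf} holds by Proposition \ref{prop:inf}(a). Conditions \ref{P3} and \ref{P5} say that $\eta=0$, $\xi=\eta^0\gamma$, and
\begin{equation}\label{eq:interp}
\mu_t=\eta^0\gamma_t\qquad\text{for }t\in F .
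\end{equation}

\emph{One arc.} Let $\Omega_1=[-a,a]$ with $0<a<\pi$, and let $0<d<a/\pi$. Take
\[
F=\{0,1,2,\dots\}\cup\{-\lfloor j/d\rfloor:j\ge1\},
\]
and let $\gamma$ be the indicator of $\{0\}$. Then $D_*(F)\ge d$. For $v\in\A$, Fourier inversion shows that $(-1)^tv_t$ is the restriction of a function in $\mathcal E(\pi-a)\subset\Cart(\pi-a)$. This function vanishes on a set of negative integers of density $1-d>(\pi-a)/\pi$, so $v=0$ by Theorem \ref{th:entire}(iii). Hence $z^*$ is optimal.

By \eqref{eq:interp}, the function $M_1$ would vanish at every positive integer. So $M_1=0$, then $\eta^0=\mu_0=0$, and all multipliers vanish. Thus Assumption \ref{as:rank} cannot be dropped, and the threshold in Corollary \ref{cor:dichotomy}(iii) cannot be lowered.

Now move the pointwise constraints from $Y_t$ to $Z_t$ and take $k_0=0$. Assumption \ref{as:rank} becomes void. The conditions require $\xi=\mu$ to be bounded, to have spectrum in $[-a,a]$, and to satisfy \eqref{eq:interp}. Again all multipliers vanish, so Assumption \ref{as:inf} cannot be dropped either.

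\emph{Two arcs.} Return to \eqref{eq:model}, with $\Omega_1=[-a,a]\cup[\pi-a,\pi+a]$ and $0<a<\pi/2$. Let $F$ be the complement of the negative odd integers and $\gamma$ the indicator of $\{1\}$. There are nonzero variations, for instance small multiples of $w(t)\cos(\pi t/2)$, where $w$ is given by Lemma \ref{lem:window} with $E=\emptyset$ and $\eps$ small.

Since $\Omega_1+\pi=\Omega_1$, the restriction of a variation to the odd integers is again a variation. It vanishes for $t<0$, and so is zero by the argument above. Hence $z^*$ is optimal. If $\mu_t=M_1(t)+(-1)^tM_2(t)$ satisfies \eqref{eq:interp}, then $M_1+M_2$ vanishes at the even integers and $M_1-M_2$ at the odd integers $t\ge3$. As $a/\pi<1/2$, both functions are zero, and $\eta^0=0$. With two arcs, therefore, one nonzero variation does not replace the rank condition.

\subsection{Example 3: Growth of the multiplier}\label{ex:growth}

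\begin{proposition}
Let $0<a<\pi$, and let $\beta(t)=o(t)$ as $t\to\infty$. There is a problem \eqref{eq:model} with $\Omega_1=[-a,a]$ and $\A\ne\{0\}$ that has $z^*=0$ as its only solution, and for which the multiplier $\mu$ of Theorem \ref{th:main} is unique and satisfies $\mu_t\ge e^{\beta(t)}$ for infinitely many $t>0$.
\end{proposition}

\begin{proof}
Choose positive multiples $t_j$ of $4^j$, $j\ge1$, with $t_{j+1}\ge4t_j$, and put $L_j=4^{-j}t_j$. Since $\beta(t)=o(t)$, we may take $t_j$ so large that
\[
2^{-j}\cosh(aL_j/2)-1\ge e^{\beta(t_j)} .
\]
The intervals $I_j=[t_j-L_j,t_j+L_j]$ are disjoint. Let $E$ be the set of integers in their union, and $F=\Z\setminus E$. Then $\sum_{t\in E}1/t<\infty$, so Assumption \ref{as:rank} holds by Lemma \ref{lem:rank}. The entire functions
\[
G_j(\zeta)=\cos\Bigl(\tfrac a2\sqrt{(\zeta-t_j)^2-L_j^2}\Bigr)\,\sinc\bigl(\tfrac a2(\zeta-t_j)\bigr)
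\]
belong to $\mathcal E(a)$ by the Paley--Wiener theorem. They satisfy $|G_j|\le1$ on $\R\setminus I_j$, and $G_j(t_j)=\cosh(aL_j/2)$.

Put $\gamma_t=\sum_j2^{-j}G_j(t)$ on $F$ and $\gamma_t=0$ on $E$, so that $|\gamma_t|\le1$. Every variation is supported in $F$ and is annihilated by each $G_j$, and hence by $\gamma$. Thus $J=\sum_tu_t^2$ on the feasible set, and $z^*$ is the only solution.

The partial sums of $\sum_j2^{-j}G_j$ are bounded by $1$ on $F$, so they satisfy \eqref{eq:L1}. By Lemma \ref{lem:compact}, the sum of the series on $\R$ extends to some $M\in\Cart(a)$. Condition \ref{P2} forces $\eta^0=1$. Since $F$ contains all negative integers, $M$ is the only member of $\Cart(a)$ that satisfies \eqref{eq:interp}. Finally, $M(t_j)\ge2^{-j}\cosh(aL_j/2)-1\ge e^{\beta(t_j)}$.
\end{proof}

In this example \eqref{eq:interp} has no nonzero solution in $\Cart(a)$ with $\eta^0=0$. So, even if abnormal multipliers are allowed, no fixed subexponential weight can bound the multipliers of all the problems covered by Corollary \ref{cor:dichotomy}.

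\appendix

\section{Nonsmooth Optimization and Entire Functions}\label{app:A}

\begin{theorem}[{\cite[Chapters 6, 9 and 10]{RW}}]\label{th:calculus}
In finite dimensions, let $\Xi$ and $h$ be locally Lipschitz, $\Phi$ finite and convex, and $Z$ closed. If $\bar w$ is a local minimizer of $\Phi\circ\Xi+h$ on $Z$, then
\[
0\in\partial\ip{\lambda}{\Xi}(\bar w)+\partial h(\bar w)+N_Z(\bar w)\qquad\text{for some }\lambda\in\partial\Phi(\Xi(\bar w)).
\]
For locally Lipschitz functions, $\partial(h_1+h_2)\subset\partial h_1+\partial h_2$. Subdifferentials of sums of such functions in separate variables, and normal cones to products, are products. The map $(\lambda,w)\mapsto\partial\ip{\lambda}{\Xi}(w)$ is locally bounded and has closed graph, and $N_Z$ has closed graph.
\end{theorem}

\begin{theorem}\label{th:entire}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \textup{\cite[Chapter III]{Koo}} Let $G\not\equiv0$ be bounded and holomorphic on a closed half-plane. On the boundary line, $\log|G|$ is integrable against the Poisson kernel. In the interior, $\log|G|$ is at most the Poisson integral of its boundary values.
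\item \textup{(Krein; \cite[Chapter 6]{RR})} Let $M$ be entire, and let $\log^+|M|$ have harmonic majorants in the upper and lower half-planes. If $\limsup_{|h|\to\infty}|h|^{-1}\log|M(\ii h)|\le a$, then $M\in\Cart(a)$.
\item \textup{(Cartwright, Levinson; \cite[Lectures 16 and 17]{Lev})} If $0\not\equiv M\in\Cart(a)$, then $\log^+|M(x)|=o(|x|)$ on $\R$. Each of $[0,r]$ and $[-r,0]$ contains at most $(a/\pi+o(1))\,r$ zeros of $M$ as $r\to\infty$.
\item \textup{(Beurling--Malliavin \cite{BM})} For $M\in\Cart(a)$ and $\eps>0$ there is an entire $\phi\not\equiv0$ of exponential type at most $\eps$ such that $\phi M$ is bounded on $\R$.
\item \textup{(Mitkovski--Poltoratski \cite{MP})} If $F\subset\Z$ and $D_*(F)>a/\pi$, there is a nonzero summable complex sequence supported in $F$ whose transform vanishes on $[-a,a]$.
\end{enumerate}
\end{theorem}

\section{Auxiliary Lemmas}\label{app:B}

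\begin{lemma}\label{lem:window}
Let $E\subset\Z$ satisfy $\sum_{s\in E}(1+|s|)^{-1}<\infty$, and let $\eps>0$. There is an entire $w\not\equiv0$ of exponential type at most $\eps$ that is real and $O(x^{-2})$ on $\R$ and vanishes on $E$.
\end{lemma}

\begin{proof}
Take
\[
w(\zeta)=\sinc(\delta\zeta)^{2q+3}\prod_{s=-q}^{q}(\zeta-s)\prod_{s\in E,\ |s|>q}\cos\frac{\pi\zeta}{2s}.
\]
The last product converges locally uniformly to a nonzero function. Its modulus is at most $e^{\tau|\im\zeta|}$, where $\tau=\frac\pi2\sum_{s\in E,|s|>q}|s|^{-1}$. Choose $q$, and then $\delta$, so that $\tau+(2q+3)\delta\le\eps$.
\end{proof}

\begin{lemma}\label{lem:rank}
Assumption \ref{as:rank} holds in the situation of Remark \ref{rem:rank}\textup{(b)}.
\end{lemma}

\begin{proof}
Variations with a single nonzero component make the matrix block diagonal, so we may assume that there is one output. Changing $\omega_b$ by a multiple of $2\pi$ does not change $K_b^v$. Choose a point $\alpha_l$ in each gap between the arcs, with
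\[
\alpha_1<\omega_1<\alpha_2<\dots<\alpha_p<\omega_p<\alpha_1+2\pi .
\]
Let $\eps$ be smaller than the distance from these points to the arcs, and take $w$ from Lemma \ref{lem:window}. Put $v_t^l=w(t)e^{-\ii\alpha_lt}$. Small multiples of the real and imaginary parts of $v^l$ are variations. By multilinearity it suffices to show that $\det[K_b^{v^l}]\not\equiv0$.

Put $\lambda=e^{2\pi\ii\zeta}$. The Fourier series of $s\mapsto e^{\ii s\zeta}$ on $(0,2\pi)$ gives
\[
\sum_t\frac{e^{\ii st}}{t-\zeta}=\frac{2\pi\ii\,e^{\ii s\zeta}}{1-\lambda}\qquad\text{in }L^2(0,2\pi).
\]
Integrating against the Paley--Wiener density of $w$, shifted by $\tau$, we get
\[
\sum_t\frac{w(t)e^{\ii\tau t}}{t-\zeta}=\frac{2\pi\ii\,w(\zeta)e^{\ii\tau\zeta}}{1-\lambda}\qquad\text{for }\eps<\tau<2\pi-\eps .
\]
Use $\tau=\omega_b-\alpha_l$ for $b\ge l$ and $\tau=\omega_b-\alpha_l+2\pi$ for $b<l$. At a point $\zeta\notin\Z$ with $w(\zeta)\neq0$, remove the nonzero row and column factors. What remains is the matrix with entries $1$ for $b\ge l$ and $\lambda$ for $b<l$. Its determinant is $(1-\lambda)^{p-1}\ne0$.
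\end{proof}

\begin{lemma}\label{lem:BM}
Let $M_b\in\Cart(a_b)$ for $b=1,\dots,p$, and let $0<\eps<\pi$. There is an entire $w$ of exponential type at most $\eps$ such that $w\ge0$ on $\R$, $\sum_tw(t)=1$, and the functions $w(x)$ and $w(x-s)M_b(x)$ are $O(x^{-2})$ on $\R$ for all $s\in\Z$ and all $b$.
\end{lemma}

\begin{proof}
By dominated convergence we can choose $0<\kappa_s\le e^{-7|s|}$ such that
\[
\int_\R\log\Bigl(1+\kappa_s\sum_b|M_b(x+s)|^2\Bigr)\frac{dx}{1+x^2}\le2^{-|s|}.
\]
Put $G(\zeta)=1+\sum_{s,b}\kappa_sM_b(\zeta+s)\overline{M_b(\bar\zeta+s)}$. Since $|M_b(\zeta)|\le Ce^{\pi|\zeta|}$, this is an entire function of exponential type. Its logarithmic integral converges by the subadditivity of $\log(1+\cdot)$, and $G\ge1$ on $\R$.

Theorem \ref{th:entire}(iv) gives $\phi\not\equiv0$ of type at most $\eps/4$ such that $\phi G$, and hence $\phi$, is bounded on $\R$. The function $w(\zeta)=\phi(\zeta)\overline{\phi(\bar\zeta)}\sinc^2(\eps\zeta/4)$ has the required type, sign and decay. By Theorem \ref{th:entire}(iii) it does not vanish on all of $\Z$, so it can be normalized.
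\end{proof}

\end{document}
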